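\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}

\title{Finite preview in the quadratic tracking problem for systems with persistent memory in $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} The optimal control of a quadratic tracking problem normally depends on the entire future of the reference signal. We ask when a window of the future of fixed length $h$ is exactly enough, for every final time. The system is a linear Volterra integrodifferential equation in $\R^d$, with continuous kernel, injective input matrix and surjective output matrix. Unless the impulse response vanishes, such a \emph{finite preview} is impossible without memory, and also when the kernel is completely monotone. Nevertheless we prove that every system with integrable kernel acquires finite preview after an arbitrarily small $L^1$ perturbation \emph{of the kernel alone.} For stabilizable and detectable systems with zero or Prony kernel we find the exact order of the least perturbation as $h\to+\infty$. We also characterize the optimal feedforward laws and we parametrize the impulse responses with preview $h$.

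\medskip

{\bf key words:} Persistent memory, Volterra equations, optimal tracking, preview control, inverse optimal control

\section{Introduction}

We consider the system and the cost
\begin{subequations}
\begin{align}
\label{eq:sys}
w'(t)&=Aw(t)+\int_0^t N(t-r)w(r)\dd r+Bu(t)\,,\qquad w(0)=\xi\in\R^d\,,\\
\label{eq:cost}
J(u)&=\int_0^T\left[\,\|Cw(t)-y(t)\|^2+\|u(t)\|^2\,\right]\dd t\,.
\end{align}
\end{subequations}
Here $u(t)\in\R^m$, the reference signal $y(t)\in\R^p$ is continuous, the matrices $A$, $B$, $C$ are constant and the kernel $N$ is a continuous $d\times d$ matrix on $[0,+\infty)$. \emph{Throughout the paper $B$ is injective and $C$ is surjective,} so that $1\le m,p\le d$.

Pandolfi~\cite{P24} embeds this problem in a family of problems on the intervals $[\tau,T]$. The state at time $\tau$ is the vector $w(\tau)$ together with a history on $(0,\tau)$. He obtains the synthesis
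\begin{equation}\label{eq:synth}
u^+(\tau)=-B^*\left[P_0(\tau)w(\tau)+\int_0^\tau P_1(r,\tau)w(r)\dd r+d_1(\tau)\right],
\end{equation}
where $P_0$ and $P_1$ come from a Riccati system and $d_1(\tau)$ is a linear functional of the restriction of $y$ to $[\tau,T]$. Thus the controller has to know the reference signal up to the final time, however distant. We ask how much of this information is really used.

Let $h>0$. We say that the system has \emph{preview $h$} if, for every $T$ and every $\tau<T-h$, the vector $B^*d_1(\tau)$ depends only on the restriction of $y$ to $[\tau,\tau+h]$. It has \emph{finite preview} if this holds for some $h$. Our goal is to find the systems with finite preview and to see how far they are from a given system.

\subsection{Plan of the paper and comments on earlier work}

In Sect.~\ref{sec:kernel} we write $-B^*d_1$ as the integral of $y$ against a \emph{preview kernel} and we solve the corresponding inverse problem. For given $B$ and $C$, a function is the preview kernel of some pair $(A,N)$ if and only if it is of class $C^2$, starts from $B^*C^*$ and has contractive Fourier transform (Theorem~\ref{th:inverse}).

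In Sect.~\ref{sec:finite} we parametrize the impulse responses with preview $h$ (Corollary~\ref{cor:class}). Then we consider systems with nonzero impulse response (Theorem~\ref{th:obst}). None of them has finite preview if $N$ is zero, an exponential polynomial or completely monotone. Moreover, a compactly supported kernel can give finite preview, for a suitable $A$, if and only if $\min\{m,p\}<d$.

These obstructions suggest that finite preview is far from the usual models. Sect.~\ref{sec:dist}, which contains the main results, shows that it is not. For any fixed $A$, $B$ and $C$, the kernels with finite preview are dense in $L^1(0,+\infty)$ (Theorem~\ref{th:dense}). Moreover, take a stabilizable and detectable system with zero or Prony kernel. For large $h$, its distance from the kernels with preview $h$ is comparable with the $L^2(h,+\infty)$ norm of the infinite horizon optimal control and output (Theorem~\ref{th:dist}).

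The quadratic problem for systems with memory is studied in~\cite{AB24,AB25,P18,P24,PY96}. These papers construct the synthesis for a given system. Preview control for memoryless systems goes back at least to~\cite{Tom75}; see~\cite{LS26} for recent work. There the window is imposed as a constraint, and the unconstrained optimum is approached as the window grows. To our knowledge, it has not been asked for which systems with memory the constraint costs nothing. The closest phenomenon we know of is in discrete time, where a deadbeat response is optimal for a suitable quadratic cost~\cite{Ku08}.

Several of our tools are known. Theorem~\ref{th:inverse} answers, for the feedforward term and a finite horizon, the question which Kalman~\cite{Ka64} asked for the feedback. Identity~\eqref{eq:kalman} below is a finite horizon form of his frequency identity. On an infinite horizon it defines a normalized coprime factorization, see~\cite{CO06}. The link between the terminal output and the growth of the cost, used in Theorem~\ref{th:equiv}, underlies the Chandrasekhar algorithms~\cite{Kai73}. Our Fredholm operator also appears in the inverse spectral theory of skew-selfadjoint Dirac, or Zakharov--Shabat, systems~\cite{FKRS12}. Lemma~\ref{lem:fact} is a version of the Fej\'er--Riesz theorem. Its scalar, strictly contractive case corresponds to the description of compactly supported Zakharov--Shabat potentials in~\cite{SVPK20}, and~\eqref{eq:trace} is the trace formula of that theory. We prove the lemma because we need rectangular matrices and a nonstrict inequality.

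\section{\label{sec:kernel}The preview kernel and the inverse tracking problem}

Functions of time are real, the star denotes the adjoint and $\hat f(s)$ is the Laplace transform. The norm of a matrix is the operator norm, while $\|f\|_{L^2}^2=\tr\int f^*f$. Besides the convolution $f*g$ on $[0,+\infty)$ we use the correlation
\[
(f\star g)(t)=\int_0^{+\infty}f(r)^*g(r+t)\dd r\,,\qquad t\ge0\,.
\]
This is the restriction to $t\geq0$ of the inverse Fourier transform of $\hat f(i\omega)^*\hat g(i\omega)$. It vanishes on $[h,+\infty)$ if $g$ does, and
\begin{equation}\label{eq:assoc}
(f*g)\star\varphi=g\star(f\star\varphi)\,.
\end{equation}

Let $X$ be the solution of $X'=AX+N*X$, $X(0)=I$. It also solves $X'=XA+X*N$, and the solution of~\eqref{eq:sys} is $w=X\xi+X*Bu$ (see~\cite[Chap.~3]{GLS90}). The \emph{impulse response} is $G=CXB$. We fix a left inverse $B^+$ of $B$ and a right inverse $C^+$ of $C$.

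\begin{Lemma}\label{lem:real}
A $p\times m$ matrix function $G$, on $[0,T]$ or on $[0,+\infty)$, is the impulse response for some $A$ and some continuous $N$ if and only if $G\in C^2$ and $G(0)=CB$.
\end{Lemma}
\begin{proof}
The equation of $X$ shows that $X\in C^2$, $X'(0)=A$ and
\[
N+N*X'=X''-AX'\,.
\]
So the conditions are necessary. Conversely, put $X=I+C^+(G-CB)B^+$ and $A=X'(0)$. The displayed equality is a Volterra equation of the second kind for $N$, and it has a continuous solution. Integration gives $X'=AX+N*X$, and $CXB=G$.
\end{proof}

Let $\theta=T-\tau$ and let $\Lambda u=G*u$ act in $L^2(0,\theta)$. \emph{Functions given on $[0,\theta]$ are extended by zero,} so that $\Lambda^*f=G\star f$. We call \emph{optimal pair} the unique solution $v_\theta=\binom{\alpha_\theta}{\beta_\theta}$ of
\begin{equation}\label{eq:opt}
\beta=G+G*\alpha\,,\qquad \alpha=-G\star\beta\qquad\text{on }[0,\theta]\,.
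\end{equation}
Here $\alpha$ is $m\times m$, $\beta$ is $p\times m$, and $\beta_\theta=(I+\Lambda\Lambda^*)^{-1}G$. The definition makes sense for every continuous $G$, and the pair is continuous on $[0,\theta]$.

The equations~\eqref{eq:opt} are the optimality conditions of~\eqref{eq:sys}--\eqref{eq:cost} when $T=\theta$, $y=0$ and $\xi=Bx$. The optimal control is $\alpha_\theta x$ and the optimal output is $\beta_\theta x$. Hence
\[
\Pi(\theta)=\int_0^\theta v_\theta(t)^*v_\theta(t)\dd t
\]
is the matrix $B^*P_0(0)B$ for the final time $\theta$. It is nondecreasing in $\theta$.

Now we fix any state at time $\tau$, and we let $z(t)$ be the output at time $\tau+t$ when the control is zero. After the shift of $\tau$ to $0$, the optimal control is $\Lambda^*(I+\Lambda\Lambda^*)^{-1}[y(\tau+\cdot)-z]$. Since $(\Lambda^*f)(0)=\int_0^\theta G^*f$, we get
\begin{equation}\label{eq:preview}
u^+(\tau)=\int_0^\theta k_\theta(t)\left[y(\tau+t)-z(t)\right]\dd t\,,\qquad k_\theta(t)=\beta_\theta(t)^*\,.
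\end{equation}
The term which contains $y$ is the term $-B^*d_1(\tau)$ of~\eqref{eq:synth}. We call $k_\theta$ the \emph{preview kernel.} So, \emph{the system has preview $h$ exactly when $k_\theta(t)=0$ for $h<t\le\theta$.}

The next lemma expresses optimality by a condition from which $G$ has disappeared. For $v=\binom\alpha\beta\in L^1\cap L^2$ we put
\[
\FF(v)=\alpha+v\star v\,,\qquad a=I+\hat\alpha\,,\qquad b=\hat\beta\,,\qquad E=\binom I0\,,\qquad V=\binom ab=E+\hat v\,.
\]
On the imaginary axis, $V^*V-I$ is the Fourier transform of the function equal to $\FF(v)(t)$ for $t>0$ and to $\FF(v)(-t)^*$ for $t<0$. Hence $\FF(v)=0$ if and only if
\begin{equation}\label{eq:kalman}
a(i\omega)^*a(i\omega)+b(i\omega)^*b(i\omega)=I\qquad\forall\omega\in\R\,.
\end{equation}

\begin{Lemma}\label{lem:kalman}
Let $G$ be continuous, $\alpha\in L^2(0,\theta)$ and $\beta=G+G*\alpha$ on $[0,\theta]$. Then $v=\binom\alpha\beta$ is the optimal pair if and only if $\FF(v)=0$.
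\end{Lemma}
\begin{proof}
Put $\gamma=\alpha+G\star\beta$. In $\beta\star\beta$ only the values of the first factor on $[0,\theta]$ matter. So~\eqref{eq:assoc} gives $\beta\star\beta=G\star\beta+\alpha\star(G\star\beta)$, that is
\[
\FF(v)(t)=\gamma(t)+\int_t^\theta\alpha(r-t)^*\gamma(r)\dd r\,,\qquad 0\le t\le\theta\,.
\]
The right side is a backward Volterra operator of the second kind applied to $\gamma$. It vanishes if and only if $\gamma=0$.
\end{proof}

\subsection{The characterization of the preview kernels}

Let $\beta\in L^2(0,\theta)$. We call \emph{complement} of $\beta$ any $\alpha\in L^2(0,\theta)$ for which~\eqref{eq:kalman} holds. A complement is continuous, because $\alpha=-v\star v$. We call \emph{all-pass factor} a real rational $m\times m$ matrix $\Theta$ which has no pole in $\re s\ge0$, is unitary on the imaginary axis and satisfies $\Theta(\infty)=I$.

\begin{Lemma}\label{lem:fact}
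Let $\beta\in L^2(0,\theta)$ and $\|b(i\omega)\|\le1$ for every real $\omega$. Then:
\begin{enumerate}
\item For every complement, $\det a$ has finitely many zeros $s_n$ in $\re s>0$ (counted with multiplicity) and
\begin{equation}\label{eq:trace}
\|v\|_{L^2}^2=-\frac1{2\pi}\int_\R\log\det\left[I-b(i\omega)^*b(i\omega)\right]\dd\omega+2\sum_n\re s_n\,.
\end{equation}
\item There is exactly one complement $\alpha^\circ$ such that $\det a^\circ$ has no zero in $\re s>0$.
\item The complements are given by $a=\Theta a^\circ$, where $\Theta$ is any all-pass factor such that $\Theta a^\circ$ is entire.
\end{enumerate}
\end{Lemma}
\begin{proof}
The integral in~\eqref{eq:trace} converges. In fact $\det(I-b^*b)$ is real analytic, it equals $1-O(\|b\|^2)$, and $b$ is square integrable and tends to zero.

\emph{Statement 1.} The function $\det a$ is entire and tends to $1$ as $|s|\to+\infty$ in $\re s\ge0$. So it has finitely many zeros there. The Poisson--Jensen formula gives, for large $\sigma>0$,
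\[
\log|\det a(\sigma)|=\frac1\pi\int_\R\frac{\sigma\log|\det a(i\omega)|}{\sigma^2+\omega^2}\dd\omega+\sum_n\log\left|\frac{\sigma-s_n}{\sigma+\bar s_n}\right|.
\]
We multiply by $\sigma$ and let $\sigma\to+\infty$. The left side tends to $\tr\alpha(0)=-\|v\|_{L^2}^2$. On the right we use $|\det a|^2=\det(I-b^*b)$, and we get~\eqref{eq:trace}.

\emph{Statement 2, existence.} We use the following theorem of Gohberg and Krein~\cite{GK60}. Let $\Phi-I$ be the Fourier transform of an integrable matrix and let $\Phi(\omega)$ be positive definite for every $\omega$. Then $\Phi(\omega)=a(i\omega)^*a(i\omega)$ for a unique $a$ such that $a-I$ and $a^{-1}-I$ are Laplace transforms of functions in $L^1(0,+\infty)$.

We apply it to $\Phi=I-\varepsilon^2b^*b$, with $0<\varepsilon<1$. The factor $a^\varepsilon=I+\hat\alpha^\varepsilon$ is real, by uniqueness. On the imaginary axis
\[
a^\varepsilon=\left((a^\varepsilon)^{-1}\right)^*\left(I-\varepsilon^2b^*b\right).
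\]
The first factor is the transform of a finite measure supported in $(-\infty,0]$, and $b^*b$ is the transform of a bounded function supported in $[-\theta,\theta]$. Hence $\alpha^\varepsilon$ is bounded and vanishes for $t>\theta$. It is a complement of $\varepsilon\beta$.

We have $\det(I-\varepsilon^2b^*b)\ge\det(I-b^*b)$, so~\eqref{eq:trace} bounds $\alpha^\varepsilon$ in $L^2(0,\theta)$ uniformly in $\varepsilon$. Let $\alpha^\circ$ be a weak limit along a sequence $\varepsilon\to1$. Then $a^\varepsilon\to a^\circ$ locally uniformly, and $\alpha^\circ$ is a complement of $\beta$. By the theorem of Hurwitz, $\det a^\circ\ne0$ in $\re s>0$.

\emph{Statement 3 and uniqueness.} Let $\alpha$ be a complement and $\Theta=a(a^\circ)^{-1}$. This function is meromorphic in the plane, and~\eqref{eq:kalman} gives
\begin{equation}\label{eq:refl}
\Theta(-\bar s)^*\Theta(s)=I\,.
\end{equation}
It has no pole in $\re s>0$, and none on the imaginary axis, where it is bounded. It tends to $I$ at infinity in $\re s\ge0$ and, by~\eqref{eq:refl}, also in $\re s\le0$. So it is rational, and it is an all-pass factor. If $\det a$ has no zero in $\re s>0$, then~\eqref{eq:refl} shows that $\Theta$ has no pole at all, and $\Theta=I$.

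Conversely, let $\Theta=I+\hat\vartheta$ be an all-pass factor. Then $a=\Theta a^\circ$ satisfies~\eqref{eq:kalman}, and $\alpha=\vartheta+\alpha^\circ+\vartheta*\alpha^\circ$ is an exponential polynomial on $(\theta,+\infty)$. If $a$ is entire, this exponential polynomial is zero.
\end{proof}

\begin{Theorem}\label{th:inverse}
Let $B$, $C$, $T$ and a function $k:[0,T]\to\R^{m\times p}$ be given.
\begin{enumerate}
\item There exist $A$ and a continuous $N$ such that $k_T=k$ if and only if
\begin{equation}\label{eq:cond}
k\in C^2\,,\qquad k(0)=B^*C^*\,,\qquad\|\hat k(i\omega)\|\le1\quad\forall\omega\in\R\,.
\end{equation}
\item In this case the impulse responses on $[0,T]$ with $k_T=k$ correspond one to one to the complements $\alpha$ of $\beta=k^*$, through the equation $G+G*\alpha=\beta$. Every complement belongs to $C^1([0,T])$, and $\tr B^*P_0(0)B$ is the right side of~\eqref{eq:trace}.
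\end{enumerate}
\end{Theorem}
\begin{proof}
Let $G\in C^2$ be an impulse response. The equality
\[
\alpha_T(t)=-\int_t^TG(r-t)^*\beta_T(r)\dd r
\]
shows that $\alpha_T\in C^1$. Then $\beta_T=G+G*\alpha_T$ is of class $C^2$ and $\beta_T(0)=CB$. By Lemma~\ref{lem:kalman}, $\alpha_T$ is a complement of $\beta_T$. The inequality in~\eqref{eq:cond} follows, since $\hat k_T$ is the transpose of $\hat\beta_T$.

Conversely, let~\eqref{eq:cond} hold. Complements of $\beta=k^*$ exist by Lemma~\ref{lem:fact}. Let $\alpha$ be any of them and let $\kappa$ be the continuous solution of $\kappa+\alpha+\alpha*\kappa=0$. The equation $G+G*\alpha=\beta$ has the unique solution $G=\beta+\beta*\kappa$, which is continuous. By Lemma~\ref{lem:kalman}, $\binom\alpha\beta$ is the optimal pair of $G$. In particular $G$ determines $\alpha$, and
\[
\alpha(t)=-\int_0^{T-t}G(r)^*\beta(r+t)\dd r\,.
\]
So $\alpha\in C^1$, then $\kappa\in C^1$ and finally $G\in C^2$. Since $G(0)=CB$, Lemma~\ref{lem:real} provides $A$ and $N$. The last assertion is $\tr\Pi(T)=\|v_T\|_{L^2}^2$.
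\end{proof}

\section{\label{sec:finite}Finite preview and its consequences}

The \emph{transposed system} has state matrix $A^*$, kernel $N^*$, input matrix $C^*$ and output matrix $B^*$. Its impulse response is $G(t)^*$.

\begin{Theorem}\label{th:equiv}
Let $h>0$. The following properties are equivalent.
\begin{enumerate}
\item The system has preview $h$.
\item There is $v=\binom\alpha\beta\in L^2$, zero on $(h,+\infty)$, such that $\FF(v)=0$ and $\beta=G+G*\alpha$ on the whole half line.
\item The matrix $B^*P_0(0)B$ is the same for every final time $T\ge h$.
\item $k_\theta(\theta)=0$ for every $\theta>h$.
\item The transposed system has preview $h$.
\end{enumerate}
When they hold, $v_\theta=v$ for every $\theta\ge h$.
\end{Theorem}
\begin{proof}
\emph{Property 1 implies 2.} Let $\theta>h$. Since $\beta_\theta$ vanishes after $h$, so does $\alpha_\theta=-G\star\beta_\theta$. Then $v_\theta$ solves~\eqref{eq:opt} on $[0,h]$, so $v_\theta=v_h$. As $\theta$ is arbitrary, we can take $v=v_h$.

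\emph{Property 2 implies 3.} By Lemma~\ref{lem:kalman}, $v_\theta=v$ for every $\theta\ge h$.

\emph{Property 3 implies 1.} The cost of $v_\theta$ on $[0,h]$ is at least $\tr\Pi(h)$. Hence $\|v_\theta\|^2_{L^2(h,\theta)}\le\tr\Pi(\theta)-\tr\Pi(h)=0$.

Clearly property 1 implies 4. \emph{We prove that 4 implies 3.} Let $\theta'>\theta$. We use the control $\alpha_\theta$ on $[0,\theta']$ and we find
\[
0\le\tr\Pi(\theta')-\tr\Pi(\theta)\le\|G+G*\alpha_\theta\|^2_{L^2(\theta,\theta')}\,.
\]
The function $G+G*\alpha_\theta$ is continuous in $t$ and equals $k_\theta(\theta)^*$ at $t=\theta$. It is bounded for bounded $t$ and $\theta$, since $\|\alpha_\theta\|_{L^2}^2\le\tr\Pi(\theta)$. So $\tr\Pi$ is locally Lipschitz, and its right derivative is zero for $\theta>h$. The nondecreasing matrix $\Pi$ is then constant on $[h,+\infty)$.

\emph{Properties 4 and 5 are equivalent.} It is enough to show that transposition of the system transposes $\beta_\theta(\theta)$. Let $(Rf)(t)=f(\theta-t)$. For $x\in\R^m$ and $\eta\in\R^p$ we have
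\[
\langle\beta_\theta(\theta)x,\eta\rangle=\langle G(\theta)x,\eta\rangle-\langle\Lambda^*(I+\Lambda\Lambda^*)^{-1}Gx,RG^*\eta\rangle_{L^2}\,.
\]
For the transposed system $\Lambda$ is replaced by $R\Lambda^*R$, and $Gx$ is exchanged with $G^*\eta$. The last inner product becomes $\langle\Lambda(I+\Lambda^*\Lambda)^{-1}RG^*\eta,Gx\rangle_{L^2}$, which is the same number.
\end{proof}

\begin{Remark}
Let the system have preview $h$ and let $\tau\le T-h$. Then~\eqref{eq:preview} holds with $\theta$ replaced by $h$. So the receding horizon law with window $h$ and no terminal cost is exactly optimal, for every state and every reference signal.
\end{Remark}

The pair $v$ of Theorem~\ref{th:equiv} has compact support. Therefore~\eqref{eq:kalman} extends to the identity $V(-\bar s)^*V(s)=I$ on the whole plane, and
\begin{equation}\label{eq:inj}
V(s)\ \text{is injective for every }s\in\mathbb C\,.
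\end{equation}

\begin{Corollary}\label{cor:class}
Let $k$ vanish on $[h,+\infty)$ and satisfy~\eqref{eq:cond} on $[0,+\infty)$. Let $\alpha\in L^2(0,h)$ be a complement of $\beta=k^*$. The solution $G$ of
\[
G+G*\alpha=\beta\qquad\text{on }[0,+\infty)
\]
is the impulse response of a system with preview $h$. Every impulse response with preview $h$ is obtained from exactly one pair $(k,\alpha)$. The transform $\hat G=ba^{-1}$ is meromorphic in the plane, and its poles are the zeros of $\det a$.
\end{Corollary}
\begin{proof}
We apply Theorem~\ref{th:inverse} with every $T>h$ and we see that $G\in C^2$. So $G$ is an impulse response by Lemma~\ref{lem:real}, and it has preview $h$ by Theorem~\ref{th:equiv}. Conversely, for a system with preview $h$ the same two theorems show that the pair can be, and must be, $(k_h,\alpha_h)$.

The function $G$ is exponentially bounded, and $\hat Ga=b$. If $\hat G$ is holomorphic at $s_0$ and $a(s_0)x=0$, then $b(s_0)x=0$, and $x=0$ by~\eqref{eq:inj}.
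\end{proof}

For example, $k(t)=(1-t/h)_+^3B^*C^*$ is admissible when $h\|CB\|\le4$. By Lemma~\ref{lem:fact}, each admissible $k$ corresponds to exactly one $\hat G$ with no pole in $\re s>0$.

\subsection{Kernels which exclude finite preview}

We put $D(s)=sI-A-\hat N(s)$. The equality $\beta=G+G*\alpha$ means that $\beta=C\psi$, where
\begin{equation}\label{eq:psi}
\psi'=A\psi+N*\psi+B\alpha\,,\qquad\psi(0)=B\,.
\end{equation}
When the transforms exist, \eqref{eq:psi} is equivalent to $D\hat\psi=Ba$.

\begin{Theorem}\label{th:obst}
In the statements 1--3 let $G\not\equiv0$.
\begin{enumerate}
\item If the system has finite preview, $\hat G$ has infinitely many poles in every sector $|\arg s-\pi/2|<\delta$.
\item Let $N$ be exponentially bounded and let $\hat N$ have a bounded holomorphic extension to a sector $|\arg(s-\sigma)|<\pi/2+\delta$, with $\sigma\in\R$ and $\delta>0$. Then the preview is not finite.
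\item If $m=p=d$ and $e^{\sigma t}N(t)$ is integrable for every $\sigma$, the preview is not finite.
\item If $\min\{m,p\}<d$, for every $h>0$ there exist $A$ and a continuous $N$, zero on $[h,+\infty)$, such that $G\not\equiv0$ and the system has preview $h$.
\end{enumerate}
\end{Theorem}

Statement 2 applies to $N=0$ and to exponential polynomials. It also applies to $N(t)=\int e^{-\lambda t}\dd\mu(\lambda)$, where $\mu$ is a finite matrix measure on $[0,+\infty)$, and so to completely monotone kernels and their negatives.

\begin{proof}
\emph{Statement 1.} We use the Cartwright--Levinson theorem~\cite[Lecture~17]{Le96} in the following form. Let the convex hull of the support of a finite measure have length $\ell\in(0,+\infty)$, and let $0<\delta<\pi/2$. Then its Laplace transform has $\ell r/(2\pi)+o(r)$ zeros with $|s|<r$ and $|\arg s-\pi/2|<\delta$.

The function $\det a$ is the transform of the Dirac measure plus a compactly supported function. This function is not zero, because $b\not\equiv0$ and $|\det a|^2=\det(I-b^*b)$ on the imaginary axis. So $\ell>0$, and we conclude by Corollary~\ref{cor:class}.

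\emph{Statement 2.} In the given sector $D(s)$ is invertible for large $|s|$. So the poles of $\hat G=CD^{-1}B$ in this sector form a bounded set. By statement 1, the preview is not finite.

\emph{Statement 3.} Suppose that the preview is finite. Since $D$ is entire, $a=B^{-1}DC^{-1}b$ on the whole plane. By~\eqref{eq:inj}, $\det b$ has no zero. An entire function of exponential type with no zero has the form $e^{c_0+c_1s}$. This is impossible, because $\det b(i\omega)\to0$ for $\omega\to\pm\infty$.

\emph{Statement 4.} By transposition we may assume $m<d$. We choose $\zeta\in\R^d$ outside both the image of $B$ and the kernel of $C$. Let $(A_0,b_0)$ be a controllable pair in $\R^m$ with scalar input. There is a row vector $\nu\in C_c^\infty(0,1)$ such that the $m\times m$ solution of
\[
M'=A_0M+b_0\nu\,,\qquad M(0)=I
\]
vanishes for $t\ge1$. Note that $\nu\not\equiv0$. For $0<\varepsilon\le h$ we put
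\[
\psi(t)=BM(t/\varepsilon)+\zeta\nu(t/\varepsilon)\,,\qquad\beta=C\psi\,.
\]
We have $\beta\not\equiv0$: either $\beta(0)=CB\ne0$, or $\beta=C\zeta\nu(\cdot/\varepsilon)$. For small $\varepsilon$ we have $\|b(i\omega)\|\le1$, so $\beta$ has a complement $\alpha\in L^2(0,\varepsilon)$. By Theorem~\ref{th:inverse}, used with $T>\varepsilon$, it is of class $C^1$ on the half line.

Let $\binom{L_1}{L_2}$ be a left inverse of the matrix $(B\ \ \zeta)$ and put $L_0=(A_0L_1+b_0L_2)/\varepsilon$. Then $L_1\psi'=L_0\psi$ and $L_1\psi(0)=I$, that is $(sL_1-L_0)\hat\psi=I$. We define
\[
f=\psi'-B\alpha\,,\qquad A=f(0)L_1\,,\qquad N=f'L_1-fL_0\,.
\]
The kernel $N$ is continuous and vanishes on $[\varepsilon,+\infty)$. Moreover $(A+\hat N)\hat\psi=\hat f(sL_1-L_0)\hat\psi=\hat f$. So~\eqref{eq:psi} holds, and with it property 2 of Theorem~\ref{th:equiv}.
\end{proof}

\section{\label{sec:dist}The distance from the systems with finite preview}

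In this section $A$, $B$ and $C$ are fixed and only the kernel changes. The space $W^{j,1}$ consists of the functions which are integrable on $(0,+\infty)$ together with their first $j$ derivatives.

We call \emph{Prony kernel} a function $N(t)=C_Ne^{tA_N}B_N$, where $A_N$ is a Hurwitz matrix. The case $N=0$ is included. We assume that
\begin{equation}\label{eq:hautus}
\operatorname{rank}\,\bigl(D(s)\ \ B\bigr)=\operatorname{rank}\binom{D(s)}{C}=d\qquad\text{for }\re s\ge0\,.
\end{equation}
With a Prony kernel, \eqref{eq:sys} is equivalent to the memoryless system with matrices
\[
\mathbf A=\begin{pmatrix}A&C_N\\B_N&A_N\end{pmatrix},\qquad\mathbf B=\binom B0\,,\qquad\mathbf C=(C\ \ 0)
\]
and initial condition $(\xi,0)$. As $D(s)$ is a Schur complement of $sI-\mathbf A$, condition~\eqref{eq:hautus} says that this system is stabilizable and detectable.

We recall the classical consequences (see~\cite{ZDG96}). The equation
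\[
\mathbf A^*\mathbf P+\mathbf P\mathbf A-\mathbf P\mathbf B\mathbf B^*\mathbf P+\mathbf C^*\mathbf C=0
\]
has a solution $\mathbf P\ge0$ such that $\mathbf A_c=\mathbf A-\mathbf B\mathbf B^*\mathbf P$ is Hurwitz. The feedback $-\mathbf B^*\mathbf P$ is optimal on the infinite horizon when $y=0$. The corresponding optimal pair and its tail are
\[
v(t)=\binom{\alpha(t)}{\beta(t)}=\binom{-\mathbf B^*\mathbf P}{\mathbf C}e^{t\mathbf A_c}\mathbf B\,,\qquad\rho(h)=\|v\|_{L^2(h,+\infty)}\,.
\]
Note that $\rho(h)$ tends to zero exponentially.

\begin{Theorem}\label{th:dist}
Let $N$ be a Prony kernel which satisfies~\eqref{eq:hautus} and let $j\ge1$. There exist positive numbers $c_1$, $c_2$ and $h_0$ such that, for every $h\ge h_0$:
\begin{enumerate}
\item there is a kernel $\tilde N$ for which the system has preview $h$ and
\[
\|\tilde N-N\|_{W^{j,1}}\le c_2\,\rho(h)\,;
\]
\item every continuous kernel $\tilde N$ for which the system has preview $h$ satisfies
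\[
\|\tilde N-N\|_{L^1}\ge c_1\,\rho(h)\,.
\]
\end{enumerate}
\end{Theorem}

A truncation of $v$ destroys the identity $\FF(v)=0$. We restore it without enlarging the support, and then we find a kernel which produces the corrected pair. This takes four steps, and the fifth gives the lower bound. The letter $c$ denotes constants which depend neither on $h$ nor on $\tilde N$.

\paragraph{Step 1: the properties of $v$.}
The Riccati equation gives
\[
\mathbf P=\int_0^{+\infty}e^{r\mathbf A_c^*}\left(\mathbf P\mathbf B\mathbf B^*\mathbf P+\mathbf C^*\mathbf C\right)e^{r\mathbf A_c}\dd r\,.
\]
Hence $(v\star v)(t)=\mathbf B^*\mathbf Pe^{t\mathbf A_c}\mathbf B=-\alpha(t)$, that is $\FF(v)=0$. The first block $\psi$ of $e^{t\mathbf A_c}\mathbf B$ solves~\eqref{eq:psi}, and $\beta=C\psi$.

Let $\re s\ge0$ and $V(s)x=0$. The vector $\mathbf x=(sI-\mathbf A_c)^{-1}\mathbf Bx$ satisfies $(sI-\mathbf A)\mathbf x=\mathbf Ba(s)x=0$ and $\mathbf C\mathbf x=0$. Detectability gives $\mathbf x=0$, and so $x=0$. Thus $V(s)$ is injective. So is $\hat\psi(s)$, because $Ba=D\hat\psi$ and $b=C\hat\psi$. The values at infinity of $V$ and of $(1+s)\hat\psi$ are the injective matrices $E$ and $B$.

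A real, proper, stable rational matrix which is injective in $\re s\ge0$ and at infinity has a real, proper, stable rational left inverse (see~\cite{Vi85}). So there are such matrices $U=U_0+\hat q$ and $Y$ with
\begin{equation}\label{eq:bezout}
UV=I\,,\qquad Y\,(1+s)\hat\psi=I\,.
\end{equation}

\paragraph{Step 2: the linearized equation.}
We write $W=W^{j+2,1}$, for matrices of any size, and $W_h$ for the closed subspace of the functions which vanish on $[h,+\infty)$. Both $*$ and $\star$ are continuous bilinear operations in $W$. We have
\[
\FF(v+g)=\LL g+g\star g\,,\qquad\LL g=\mathcal Tg+g\star v\,,\qquad\mathcal Tg=E^*g+v\star g\,.
\]
We call $g=\binom{g_1}{g_2}\in W$ \emph{compatible} if
\[
g_2(0)=0\,,\qquad g_2'(0)=CBg_1(0)\,.
\]
These conditions will allow us to keep $A$, $B$ and $C$ unchanged.

\emph{We claim that there are a number $n\ge2$ and a bounded operator $\mathcal R$ in $W$, with compatible values, such that}
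\begin{equation}\label{eq:R}
\|I-\LL\mathcal R\|\le1/4\,,\qquad\mathcal RW_h\subseteq W_h\quad\forall h\ge n\,.
\end{equation}
We combine two operators, which act on $m\times m$ matrix functions $\varphi$:
\[
\mathcal V\varphi=E\varphi+v*\varphi\,,\qquad\mathcal U\varphi=U_0^*\varphi+q\star\varphi\,.
\]

The function $\LL g$ is the restriction to $t>0$ of the inverse Fourier transform of $V^*\hat g+\hat g^*V$. If $g=\mathcal V\varphi$, this expression is $\hat\varphi+\hat\varphi^*$, since $V^*V=I$. So $\LL\mathcal V=I$. The values of $\mathcal V$ are compatible, because $\beta(0)=CB$. But $\mathcal V$ enlarges supports.

The operator $\mathcal U$ maps every $W_h$ into $W_h$. The equality $UV=I$ means that $U_0E=I$ and $U_0v+qE+q*v=0$. By~\eqref{eq:assoc}, it gives $\mathcal T\mathcal U=I$.

We fix a smooth function $\chi$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,+\infty)$, and we put $\chi_h(t)=\chi(t-h)$. Let $\mathcal S=(1-\chi_2)\mathcal U$ and $\mathcal K=\LL\mathcal S-I$. Then
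\[
\mathcal K\varphi=-\mathcal T(\chi_2\,\mathcal U\varphi)+(\mathcal S\varphi)\star v\,.
\]
Choose $\lambda>0$ such that $v$ and its derivatives are $O(e^{-2\lambda t})$. The first term vanishes for $t\ge2$. The second term and its derivatives up to the order $j+2$ are bounded by $ce^{-2\lambda t}\|\varphi\|_W$. So $\mathcal K$ is continuous from $W$ to the weighted space $e^{-\lambda t}W$, in which $\mathcal V$ is continuous too. It follows that $\|(1-\chi_n)\mathcal V\mathcal K\|\le ce^{-\lambda n}$, as an operator in $W$. We define
\[
\mathcal R=\mathcal S-\chi_n\mathcal V\mathcal K\,,\qquad\text{so that}\qquad\LL\mathcal R-I=\LL(1-\chi_n)\mathcal V\mathcal K\,.
\]
Both properties in~\eqref{eq:R} hold if $n$ is large. The values of $\mathcal R$ are compatible, since $\mathcal R\varphi=-\mathcal V\mathcal K\varphi$ on $[0,1]$.

\paragraph{Step 3: the nonlinear equation.}
Let $h\ge n$, $g_h=(\chi_h-1)v$ and $\varepsilon_h=\|g_h\|_W$. The translates of $v$ span a finite dimensional space. On this space all norms are equivalent and the translation by $1$ is invertible. Hence
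\[
\varepsilon_h\le c\|v(h-1+\cdot)\|_W\le c\rho(h)\,.
\]
The transformation $\Psi(\varphi)=\varphi-\FF(\chi_hv+\mathcal R\varphi)$ maps $W_h$ to itself. With $g=g_h+\mathcal R\varphi$ it takes the form
\[
\Psi(\varphi)=(I-\LL\mathcal R)\varphi-\LL g_h-g\star g\,.
\]
On the ball $\|\varphi\|_W\le4\|\LL\|\varepsilon_h$ of $W_h$, its Lipschitz constant is at most $1/4+c\varepsilon_h$. Moreover $\|\Psi(0)\|_W\le\|\LL\|\varepsilon_h+c\varepsilon_h^2$. So, for large $h$, $\Psi$ is a contraction of this ball into itself. The fixed point provides a compatible $g$ such that
\begin{equation}\label{eq:vtilde}
\tilde v=\binom{\tilde\alpha}{\tilde\beta}=v+g\in W_h\,,\qquad\FF(\tilde v)=0\,,\qquad\|g\|_W\le c\rho(h)\,.
\end{equation}

\paragraph{Step 4: the construction of the kernel.}
We put
\[
\psi_1(t)=C^+g_2(t)+(I-C^+C)B\int_0^te^{r-t}g_1(r)\dd r\,.
\]
Then $C\psi_1=g_2$ and $\|\psi_1\|_W\le c\rho(h)$. Compatibility gives $\psi_1(0)=0$ and $\psi_1'(0)=Bg_1(0)$. So the function
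\[
f=\psi_1'-A\psi_1-N*\psi_1-Bg_1
\]
satisfies $f(0)=0$ and $\|f\|_{W^{j+1,1}}\le c\rho(h)$. For $\tilde\psi=\psi+\psi_1$ we have
\[
\tilde\psi'=A\tilde\psi+N*\tilde\psi+B\tilde\alpha+f\,,\qquad\tilde\psi(0)=B\,,\qquad C\tilde\psi=\tilde\beta\,.
\]
It remains to write $f$ as a memory term $N_1*\tilde\psi$.

The sums of a constant and of the transform of a function of $W^{j,1}$ form a Banach algebra, which contains the entries of $Y$. Since $\psi_1(0)=f(0)=0$, the functions $(1+s)\hat\psi_1$ and $(1+s)\hat f$ are the transforms of $\psi_1+\psi_1'$ and of $f+f'$. Their norms in the algebra are at most $c\rho(h)$. For large $h$ we use the Neumann series and we define
\[
\hat N_1=(1+s)\hat f\,\left[I+Y(1+s)\hat\psi_1\right]^{-1}Y\,.
\]
Then $N_1\in W^{j,1}$, so that it is continuous, and $\|N_1\|_{W^{j,1}}\le c\rho(h)$. By~\eqref{eq:bezout}, $\hat N_1(\hat\psi+\hat\psi_1)=\hat f$.

So $\tilde\psi$ solves~\eqref{eq:psi} with the kernel $\tilde N=N+N_1$ and the control $\tilde\alpha$. By~\eqref{eq:vtilde}, this system has property 2 of Theorem~\ref{th:equiv}. Statement 1 is proved.

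\paragraph{Step 5: the lower bound.}
Now let $\tilde N=N+N_1$ be any continuous kernel with preview $h$ and let $\tilde v$ be its pair in Theorem~\ref{th:equiv}. Put $\varepsilon=\|N_1\|_{L^1}$. Since $\rho$ is bounded, we may assume that $\varepsilon$ is small. In this step the norms of functions are $L^2$ norms. The equation
\[
w'=Aw+N*w+Bu+f
\]
has the following two properties.
\begin{itemize}
\item By detectability, $\|w\|\le c\,(\|w(0)\|+\|u\|+\|Cw\|+\|f\|)$ on every interval $(0,T)$, with $c$ independent of $T$. When $f=N_1*w$ the last term is absorbed by the left side.
\item By stabilizability, there is a bounded linear map $f\mapsto(u_f,w_f)$ in $L^2(0,+\infty)$ which gives a solution with $w_f(0)=0$.
\end{itemize}

Let $\GG_\xi$ be the affine space of the pairs $(u,Cw)\in L^2(0,+\infty)$ such that $w$ solves~\eqref{eq:sys}. Let $\tilde\GG_\xi$ be the same space for the kernel $\tilde N$. In both cases the first property gives $\|w\|\le c(\|\xi\|+\|(u,Cw)\|)$.

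\emph{Each element $g$ of one of these two spaces is within $c\varepsilon(\|\xi\|+\|g\|)$ of an element of the other.} In order to pass from $\tilde\GG_\xi$ to $\GG_\xi$ we subtract $(u_f,Cw_f)$, with $f=N_1*w$. In the opposite direction we add $(u_f,Cw_f)$, where $f$ solves $f=N_1*(w+w_f)$. For small $\varepsilon$ this equation is solvable, and $\|f\|\le c\varepsilon\|w\|$.

We fix a unit vector $x\in\R^m$ and we put $\xi=Bx$. The element of least norm of $\GG_\xi$ is $vx$. That of $\tilde\GG_\xi$ is $\tilde vx$, because it is optimal on $[0,h]$ and zero afterwards. Therefore
\[
vx\perp\GG_0\,,\qquad\tilde vx\perp\tilde\GG_0\,,\qquad\|\tilde vx\|\le c\,.
\]
Choose $g\in\GG_\xi$ with $\|g-\tilde vx\|\le c\varepsilon$ and put $\Delta=g-vx\in\GG_0$. Choose $\tilde\Delta\in\tilde\GG_0$ with $\|\Delta-\tilde\Delta\|\le c\varepsilon\|\Delta\|$. The two orthogonality relations give
\[
\|\Delta\|^2=\langle g,\Delta\rangle=\langle g-\tilde vx,\Delta\rangle+\langle\tilde vx,\Delta-\tilde\Delta\rangle\le c\varepsilon\|\Delta\|\,.
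\]
So $\|v-\tilde v\|\le c\varepsilon$. Since $\tilde v$ vanishes after $h$, we get $\rho(h)\le c\varepsilon$. This completes the proof of Theorem~\ref{th:dist}.\qed

\medskip

If we give up the estimate, we can drop both the Prony form of the kernel and condition~\eqref{eq:hautus}.

\begin{Theorem}\label{th:dense}
Let $A$ be arbitrary, $B$ injective, $C$ surjective and $j\ge1$. The kernels in $W^{j,1}$ for which the system has finite preview are dense in $W^{j,1}$, and so in $L^1(0,+\infty)$.
\end{Theorem}
\begin{proof}
By Theorem~\ref{th:dist}, it is enough to prove that the Prony kernels which satisfy~\eqref{eq:hautus} are dense.

The products of $e^{-t}$ and a polynomial are dense in $L^1$. In fact, if a bounded function annihilates them, its Laplace transform vanishes at $s=1$ with every derivative. The map $f\mapsto\int_t^{+\infty}e^{t-r}f(r)\dd r$ preserves these products, and it is an isomorphism of $W^{l,1}$ onto $W^{l+1,1}$ for every $l\ge0$. So the Prony kernels are dense in $W^{j,1}$.

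Let $N$ be a Prony kernel and consider $N+e^{-t}N_0$, with $N_0$ constant. The first rank condition in~\eqref{eq:hautus} always holds when $m=d$. When $m<d$, it fails only if there are a point $s$, not a pole of $D$, and a row vector $\eta\ne0$ such that
\[
\eta B=0\,,\qquad\eta N_0=(1+s)\eta D(s)\,.
\]
The complex triples $(s,\eta,N_0)$ with these properties, with $\eta$ taken up to a factor, form an algebraic variety of dimension
\[
1+(d-m-1)+(d^2-d)<d^2\,.
\]
So the corresponding matrices $N_0$ lie in the zero set of a nonzero polynomial. The same argument applies to the second rank condition. Hence~\eqref{eq:hautus} holds for real matrices $N_0$ which are as small as we wish.
\end{proof}

\begin{Remark}
Let $d=1$ and $B=C=1$, so that~\eqref{eq:hautus} holds.
\begin{enumerate}
\item If $N=0$, then $\rho(h)$ is a positive multiple of $e^{-h\sqrt{1+A^2}}$. For large $h$, a memory of this order is necessary and sufficient to give preview $h$ to the system $w'=Aw+u$.
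\item Let $A=0$ and $N(t)=-e^{-t}$, so that $-\re\hat N(i\omega)=1/(1+\omega^2)$. Two integrations by parts give $|\re\hat N_1(i\omega)|\le c\|N_1\|_{W^{2,1}}/(1+\omega^2)$. So Theorem~\ref{th:dist}, with $j=2$ and $h$ large, produces a kernel with preview $h$ such that $-\tilde N$ is of positive type. Finite preview is therefore compatible with a dissipative memory, although it is not compatible with a completely monotone one.
\end{enumerate}
\end{Remark}

\section{Conclusion}

A memoryless system with nonzero impulse response cannot track optimally, on every horizon, by looking a fixed distance ahead. A system with persistent memory can. For injective $B$ and surjective $C$ we described all the impulse responses with this property, and we proved that the corresponding kernels are dense among the integrable ones. For stabilizable and detectable systems with zero or Prony kernel, the change of the kernel needed to obtain a long preview $h$ has exactly the order of the tail, beyond $h$, of the infinite horizon optimal pair. We have not determined this order for other kernels.

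\end{document}
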